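# How Much Does Degree Variation Identify? Minimax Rates for Linear-in-Sums Peer Effects on Near-Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer effects in the linear-in-means model become hard to estimate as the average degree $d$ of a network grows with its size $n$. Wang and Jadbabaie (2025) recommend the linear-in-sums model as a remedy, because it can exploit variation in degrees. We determine how far this remedy goes. We assume one i.i.d. covariate with nonzero mean, Gaussian errors, standard stability and relevance conditions, degrees within a constant factor of $d$, and $d$ at most a small constant times $n$. Fix any degree sequence with at least three well-separated, non-negligible degree levels. On all but an exponentially small fraction of the networks with these degrees, the minimax error for both peer effects has order $\min\{\sqrt{d/n},\sqrt n/d\}$. The rate is therefore not monotone in density. It is worst at $d\asymp n^{2/3}$, where it equals $n^{-1/6}$, and it is root-$n$ only when $d$ is bounded or proportional to $n$. We also find the minimax rate on each individual network, and construct networks with the same degrees on which it is $\sqrt{d/n}$ and $n^{-1/2}$.

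## 1 Introduction

People who are linked in a social network tend to behave alike. They may respond to their friends' outcomes, which is an *endogenous* peer effect, or to their friends' characteristics, which is a *contextual* one. Manski (1993) showed that the two cannot be separated when everyone responds to the same group average. Bramoullé et al. (2009) showed that network data usually restore identification.

Identification does not guarantee precision. With i.i.d. covariates and a growing average degree $d$, neighborhood averages become nearly constant. Estimation in the linear-in-means model then meets a barrier of order $\sqrt{d/n}$ (Hayes and Levin, 2024; Wang and Jadbabaie, 2025). Wang and Jadbabaie therefore turn to the linear-in-sums model
$$Y=\alpha 1+\beta X+\delta WX+\rho WY+\varepsilon,\qquad W=A/d, \tag{1}$$
where $A$ is the adjacency matrix. Since the rows of $W$ are not normalized separately, differences in degree survive aggregation. They establish root-$n$ convergence of two-stage least squares on graphons with at least three distinct eigenvalues whose eigenfunctions are not orthogonal to the constants. They summarize this by saying that nontrivial degree variation avoids weak identification.

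Their spectral condition involves more than degrees, however, and their analysis does not say what is possible when it fails. We ask how accurately any estimator can recover $\delta$ and $\rho$ when the network has varying degrees and no further structure.

We first solve the problem for a fixed network. Let $\tau^2$ be the residual sum of squares from regressing $W^21$ on $1$ and $W1$. Up to scale, this regresses the total degree of a node's friends on the node's own degree. Under the assumptions of Section 3 and with Gaussian errors, the minimax mean squared error for either peer effect has order $1/(n/d+\tau^2)$ (Theorem 1). It follows that, for graphons bounded above and below and $d\gg\log n$, the three-eigenvalue condition cannot be weakened by changing the estimator.

Our main result evaluates this quantity on a network drawn uniformly from those with a given degree sequence (Theorem 2). Suppose the degrees are comparable, have at least three non-negligible levels, and are at most a small constant times $n$. Then, with overwhelming probability,
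$$\frac nd+\tau^2\asymp\frac nd+\frac{d^2}{n}.$$
The first term is the linear-in-means barrier. The second arises because two people can be linked only once. This makes popular nodes slightly less likely to link to each other than their degrees would suggest. The effect has relative size $d/n$, and it dominates once $d\gg n^{2/3}$. Below that density, degree variation does not improve on the rate $\sqrt{d/n}$. The theorems of Wang and Jadbabaie are not contradicted, but their summary needs this qualification.

Section 2 reviews earlier work and Section 3 states the assumptions. Section 4 treats a fixed network. Section 5 treats typical and extreme networks with given degrees, and Section 6 concludes. Deferred proofs appear in the Appendix.

### 1.1 Notation

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, the positive constants $c,C$ depend only on the fixed objects in Assumptions 1–4. They may change from line to line. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Functions of vectors are applied coordinatewise.

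## 2 Related Work

The closest work is Section 5 of Wang and Jadbabaie (2025). We use its model, scaling and relevance condition. It gives conditions for root-$n$ convergence of one estimator, but no lower bound and no rate when those conditions fail.

Hayes and Levin (2024) obtain lower bounds of order $\sqrt{d/n}$ for the linear-in-means model. The same rate appears in the analysis of quasi-maximum likelihood by Lee (2004). Canen and Chadha (2026) study the first-stage strength of friends-of-friends instruments on Erdős–Rényi graphs without row normalization. They do not consider prescribed degrees or arbitrary estimators.

Our two estimators adapt known ideas. Liu and Lee (2010) and Liu et al. (2014) use degrees and centralities as instruments when rows are not normalized. Estimating $\rho$ by a root of a quadratic moment goes back to Ord (1975) and Jin and Lee (2012). Irregular graphs with $\tau=0$ are known in spectral graph theory as the graphs with exactly two main eigenvalues (Hagos, 2002).

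Park and Newman (2003) showed how the absence of multiple edges produces negative degree correlations. We need a quantitative statement about the curvature of this effect, and its role in identifying peer effects appears to be new.

We also compare a uniform graph having given degrees with an independent-edge model. This method is due to Chatterjee et al. (2011) and Barvinok and Hartigan (2013) for dense graphs. Mehrdad (2026) extends it to sparse graphs without any tameness condition. Applied directly, the comparison loses logarithmic factors, which would appear in our rate. We remove them by combining exponential tilting with the stable polynomial method of Gurvits (2015).

## 3 The Network Linear-in-Sums Model

### 3.1 Framework

We observe $X,Y\in\mathbb R^n$ satisfying (1), together with the adjacency matrix $A$ of a simple undirected graph. Its degrees are $d_1,\dots,d_n$, with average $d$. The parameter is $\theta=(\alpha,\beta,\delta,\rho)$. Our $\delta$ and $\rho$ are the rescaled coefficients $\delta_0$ and $\rho_0$ of Wang and Jadbabaie. Throughout,
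$$w=W1=(d_i/d)_{i\le n},\qquad u=w-1,\qquad N=n/d,\qquad p=d/n.$$
The minimax risk on the network $A$ is
$$R_\rho(A)=\inf_{\hat\rho}\sup_{\theta\in\Theta}E_\theta\big[(\hat\rho-\rho)^2\mid A\big],$$
where the infimum is over all functions of $(A,X,Y)$. We define $R_\delta(A)$ in the same way. The *minimax rate* is the order of the square root of the risk.

### 3.2 Regularity Assumptions

**Assumption 1** (Covariates and errors). *The $X_i$ are i.i.d. with mean $\mu\ne0$ and variance $\sigma^2>0$. The $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma_\varepsilon^2>0$. Both laws are fixed and have finite fourth moments, and $X,\varepsilon,A$ are independent.*

**Assumption 2** (Near-regular degrees). *We have $d\ge1$, and $d/K\le d_i\le Kd$ for all $i$, where $K\ge1$ is a constant.*

**Assumption 3** (Stability and relevance). *The set $\Theta\subset\mathbb R^4$ is fixed and compact, with nonempty interior. On $\Theta$ we have $|\rho|<1/K$ and $\gamma:=(\alpha+\mu\beta)\rho+\mu\delta\neq0$.*

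The condition $\gamma\ne0$ is the relevance condition of Wang and Jadbabaie. Since $\Theta$ may be any small ball on which it holds, our lower bounds do not come from degenerate parameter values.

Assumption 2 gives
$$\|W\|_2\le K,\qquad \|W\|_F^2=N,\qquad \operatorname{Tr}W=0.$$
We write $V=X-\mu1$, $S=I-\rho W$, $H=(\beta I+\delta W)S^{-1}$ and $F=WS^{-1}$. The matrices $S^{-1},H,F$ are symmetric with bounded spectral norms, and $S^{-1}\succeq I/2$.

### 3.3 Network Conditions

Our result on typical networks needs the degree sequence to be away from the boundary of what is feasible.

**Assumption 4** (Tame degrees). *For a constant $K'$, there are $x_1,\dots,x_n\in[1/K',K']$ such that the matrix*
$$P_{ij}=\frac{px_ix_j}{1+px_ix_j}\quad(i\ne j),\qquad P_{ii}=0,$$
*has row sums $d_1,\dots,d_n$.*

When $d\asymp n$, this is the tameness condition of Barvinok and Hartigan (2013). It is automatic up to a constant density.

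**Proposition 1.** *Under Assumption 2, if $d\le n/(5K^2)$ and $n>40K$, then Assumption 4 holds with $K'=2K$.*

## 4 Weak Identification in Linear-in-Sums

Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}(1,w)$. Define
$$z=\Pi W^21,\qquad \tau=\|z\|,\qquad \mathcal I(A)=\frac nd+\tau^2 .$$
Since $z=\Pi Wu$, we have $\tau\le K\|u\|$. Hence $n/d\le\mathcal I(A)\lesssim n$.

**Theorem 1.** *Under Assumptions 1–3, both $R_\rho(A)$ and $R_\delta(A)$ are $O(1/\mathcal I(A))$. If the errors are Gaussian, then*
$$R_\rho(A)\asymp R_\delta(A)\asymp\frac1{\mathcal I(A)}.$$

The estimators in the upper bound do not use the laws of $X$ and $\varepsilon$. The lower bound holds even when those laws are known.

For a first application, let $A_{ij}\sim\mathrm{Bern}(p_nf(U_i,U_j))$ be sampled from a graphon $f$ with i.i.d. uniform $U_i$. Let $T_f$ be the integral operator with kernel $f$, and put $g_1=T_f1$ and $g_2=T_fg_1$. Wang and Jadbabaie show that their three-eigenvalue condition is equivalent to linear independence of $1,g_1,g_2$.

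**Corollary 1.** *Let $f$ be bounded between two positive constants, and let $np_n/\log n\to\infty$. Impose Assumptions 1 and 3 with Gaussian errors and $K=2\sup f/\inf f$. If $1,g_1,g_2$ are linearly dependent, then $R_\rho(A)$ and $R_\delta(A)$ have exact order $d/n$ in probability.*

The corollary covers every such graphon with two blocks, and every such graphon of rank one, however much its degrees vary. If $p_n$ is constant, these networks admit no uniformly consistent estimator.

Both halves of Theorem 1 rest on the following decomposition of the endogenous regressor.

**Lemma 1.** *There are $r_1,r_2\in[-K,K]$, depending only on $A$, such that $z=(W-r_1I)(W-r_2I)1$. Put $\kappa=[(1-\rho r_1)(1-\rho r_2)]^{-1}$, so that $\kappa\asymp1$. Then*
$$WY=b_01+b_1w+\xi,\qquad \xi=\gamma\kappa S^{-1}z+WHV+F\varepsilon, \tag{2}$$
*where $b_0=-\gamma\kappa r_1r_2$ and $b_1=\alpha+\mu\beta+\gamma\kappa(r_1+r_2-\rho r_1r_2)$ are bounded.*

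*Proof.* If $u=0$, take $r_1=r_2=1$. Otherwise let $r_1,r_2$ be the eigenvalues of the compression of $W$ to $\operatorname{span}(1,w)$. By the Cayley–Hamilton theorem, $(W-r_1I)(W-r_2I)1$ is orthogonal to this span. It therefore equals its image under $\Pi$, which is $z$.

Solving (1) gives
$$WY=(\alpha+\mu\beta)w+\gamma W^2S^{-1}1+WHV+F\varepsilon.$$
Now substitute $W$ for $\lambda$ in the identity
$$\frac{\lambda^2}{1-\rho\lambda}=\kappa\left[-r_1r_2+(r_1+r_2-\rho r_1r_2)\lambda+\frac{(\lambda-r_1)(\lambda-r_2)}{1-\rho\lambda}\right].\qquad\blacksquare$$

### 4.1 Proof of the Lower Bound

Fix an interior point $\theta^*$ of $\Theta$. Fix $s>0$ so that both points $\theta^*\pm s(1,0,-\rho^*/\mu,0)$ are interior. These points share the same $\rho$ and $\gamma$, so their values of $b_1$ differ by $2s$. Let $\theta$ be one of them with $|b_1|\ge s$, and put
$$\theta'=\theta+\Delta(-b_0,\,0,\,-b_1/\mu,\,1).$$
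For $\Delta>0$ below a small constant, $\theta'\in\Theta$ and $\Delta\|F\|_2\le1/2$.

Suppose the data are generated by $\theta$. By (2), the residual of (1) evaluated at $\theta'$ is $\varepsilon-\Delta\zeta$, where $\zeta=\xi-(b_1/\mu)WV$. We have
$$E\|\zeta\|^2\lesssim\tau^2+N,\qquad E\,\varepsilon^T\zeta=\sigma_\varepsilon^2\operatorname{Tr}F,\qquad I-\rho'W=(I-\Delta F)S.$$
The Kullback–Leibler divergence between the two laws of $(X,Y)$ is therefore
$$\frac{\Delta^2E\|\zeta\|^2}{2\sigma_\varepsilon^2}-\Delta\operatorname{Tr}F-\log\det(I-\Delta F)\le\Delta^2\left(\frac{E\|\zeta\|^2}{2\sigma_\varepsilon^2}+\|F\|_F^2\right)\lesssim\Delta^2\mathcal I(A).$$
Here we used $-t-\log(1-t)\le t^2$ for $|t|\le1/2$.

Take $\Delta=c\,\mathcal I(A)^{-1/2}$, with $c$ small enough that the divergence is at most $1/2$. The two values of $\rho$ differ by $\Delta$, and those of $\delta$ differ by at least $s\Delta/|\mu|$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) shows that both risks are at least a constant times $\Delta^2$. $\blacksquare$

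### 4.2 Proof of the Upper Bound

Every estimate below is set to zero when undefined. It is then truncated to a fixed bounded interval containing all values of $\rho$ and $\delta$ in $\Theta$. An event of probability $\eta$ thus contributes $O(\eta)$ to the risk.

The first estimator uses only functions of the network as instruments:
$$\hat\rho=\frac{z^TY}{z^TWY},\qquad \hat\delta=\frac{u^T(Y-\hat\rho WY)}{u^TWX}. \tag{3}$$

**Proposition 2.** *Under Assumptions 1–3, if $\tau>0$, both estimators in (3) have mean squared error $O(\tau^{-2})$. This remains true for dependent errors with $\|E[\varepsilon\varepsilon^T\mid A]\|_2\lesssim1$.*

*Proof.* Since $z$ is orthogonal to $1$ and $w$, before truncation we have
$$\hat\rho-\rho=\frac{z^T(\beta V+\delta WV+\varepsilon)}{z^TWY}.$$
The numerator has second moment $O(\tau^2)$. By (2), the denominator equals $\gamma\kappa z^TS^{-1}z$ plus a term with second moment $O(\tau^2)$. Also $|\gamma\kappa z^TS^{-1}z|\gtrsim\tau^2$. By Chebyshev's inequality, the denominator has absolute value at least $c\tau^2$ outside an event of probability $O(\tau^{-2})$. This proves the claim for $\hat\rho$.

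Since $u^T1=0$,
$$\hat\delta-\delta=\frac{u^T(\beta V+\varepsilon)+(\rho-\hat\rho)u^TWY}{\mu\|u\|^2+u^TWV}.$$
Outside an event of probability $O(\|u\|^{-2})$, the denominator has absolute value at least $c\|u\|^2$, and $|u^TWY|\lesssim\|u\|^2$. The second bound uses (2) and $\tau\le K\|u\|$. The risk of $\hat\delta$ is therefore $O(\|u\|^{-2}+\tau^{-2})=O(\tau^{-2})$. $\blacksquare$

The second estimator uses independence of the errors. Let $M$ project onto the complement of $\operatorname{span}(1,w,X,WX)$, and define
$$q(t)=(Y-tWY)^TMWM(Y-tWY).$$
Let $\tilde\rho$ be the root of $q$ at which $q'<0$. There is at most one such root. Let $\tilde\delta$ be the coefficient of $WX$ in the regression of $Y-\tilde\rho WY$ on $1,w,X,WX$.

**Proposition 3.** *Under Assumptions 1–3, if $\tau^2\le N$, then $\tilde\rho$ and $\tilde\delta$ have mean squared error $O(1/N)$.*

Use (3) when $\tau^2>N$, and $(\tilde\rho,\tilde\delta)$ otherwise. This completes the proof of Theorem 1. $\blacksquare$

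## 5 Identification from Degree Variation

We now fix a graphical degree sequence, that is, one realized by some simple graph. Two summaries of it matter:
$$v_1=\frac1n\sum_i(w_i-1)^2,\qquad v_2=\min_{a,b}\frac1n\sum_i(w_i^2-aw_i-b)^2.$$
The first vanishes exactly when all degrees are equal. The second vanishes exactly when they take at most two values. Taking $a=2$ and $b=-1$ shows that $v_2\le K^2v_1$. Both are bounded away from zero if the empirical law of the $w_i$ converges to a law with at least three support points.

### 5.1 Typical Networks

**Theorem 2.** *Let a graphical degree sequence satisfy Assumptions 2 and 4, let $n$ be sufficiently large, and let $A$ be uniform among the simple graphs with these degrees.*

*(a) With probability at least $1-e^{-n}$,*
$$\mathcal I(A)\asymp\frac nd+\frac{d^2}{n}\,v_1^2v_2.$$

*(b) For each $v_0>0$ there is a constant $d_0$ such that, if $v_1\ge v_0$ and $d\ge d_0$, then $\tau^2\asymp\mathcal I(A)$ with probability at least $1-2e^{-n}$. Here the constants also depend on $v_0$.*

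Combining this with Theorem 1 and Proposition 2 gives the following.

**Corollary 2.** *Impose Assumptions 1–4 with Gaussian errors, and suppose that $v_2$ is bounded away from zero. For large $n$, on all but a fraction $2e^{-n}$ of the networks with the given degrees, the minimax rate for both $\rho$ and $\delta$ is*
$$\min\left\{\sqrt{\frac dn},\ \frac{\sqrt n}{d}\right\}.$$
*Once $d$ exceeds a constant, the estimator (3) attains this rate on those networks.*

Consistent estimation is thus possible at every density that the assumptions allow. The rate is never worse than $n^{-1/6}$, and at $d\asymp n^{2/3}$ no estimator does better. By Proposition 2, the estimator (3) keeps its rate when the errors are dependent with bounded covariance matrix.

The third degree level is essential. With only two levels we have $v_2=0$. The typical rate is then $\sqrt{d/n}$ at every density, and uniform consistency is impossible when $d\asymp n$.

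Theorem 2 follows from three propositions, each stated under its assumptions. The first computes the systematic part of $z=\Pi Aw/d$.

**Proposition 4.** *We have $\|\Pi Pw\|/d=T+O(n^{-1/2})$, where $T\ge0$ and $T^2\asymp(d^2/n)v_1^2v_2$.*

*Proof.* If $v_1=0$, then $Pw=d1$ and we may take $T=0$. Assume $v_1>0$.

Let $\varphi(s,t)=st/(1+pst)$. For $s\in J=[1/(2K'),2K']$, define
$$h_1(s)=\frac1n\sum_j\varphi(s,x_j),\qquad h_2(s)=\frac1n\sum_j\varphi(s,x_j)w_j .$$
Assumption 4 gives
$$w_i=h_1(x_i)-\frac{\varphi(x_i,x_i)}n,\qquad \frac{(Pw)_i}{d}=h_2(x_i)+O(1/n). \tag{4}$$
Since $\partial_s\varphi(s,t)=t/(1+pst)^2\asymp1$, we have $h_1'\asymp1$ on $J$. For large $n$, it follows that each $w_i$ lies in $h_1(J)$. It also follows that $w_i-w_j$ has the same sign and order as $x_i-x_j$.

Put $\psi=h_2\circ h_1^{-1}$. Let $\pi_s$ be the probability vector with $\pi_s(j)\propto x_j/(1+psx_j)^2$, so that $\pi_s(j)\asymp1/n$. Then
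$$\psi'(h_1(s))=\sum_j\pi_s(j)w_j,$$
which is bounded. Differentiating once more gives
$$\psi''(h_1(s))\,h_1'(s)=-p\sum_{j,k}\pi_s(j)\pi_s(k)(w_j-w_k)\left(\frac{x_j}{1+psx_j}-\frac{x_k}{1+psx_k}\right).$$
Each summand is nonnegative and has order $(w_j-w_k)^2/n^2$. Hence
$$-\psi''\asymp pv_1\quad\text{throughout }h_1(J). \tag{5}$$
By (4) and boundedness of $\psi'$, the vectors $Pw/d$ and $\psi(w)$ differ by $O(1/n)$ in each coordinate. We take $T=\|\Pi\psi(w)\|$.

For $y\in\mathbb R^n$, let $D_{ijk}(y)$ be the determinant formed by rows $i,j,k$ of the matrix $(1,w,y)$. The Gram determinant formula for distance and the Cauchy–Binet formula give
$$\|\Pi y\|^2=\frac{\sum_{i<j<k}D_{ijk}(y)^2}{\sum_{i<j}(w_i-w_j)^2}.$$
By the mean value theorem for divided differences, $D_{ijk}(\psi(w))=\tfrac12\psi''(t_{ijk})D_{ijk}(w^2)$ for some $t_{ijk}\in h_1(J)$. Both sides vanish if two of $w_i,w_j,w_k$ coincide. By (5),
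$$T^2\asymp p^2v_1^2\|\Pi w^2\|^2=np^2v_1^2v_2.\qquad\blacksquare$$

The other two propositions control the random part of $z$.

**Proposition 5.** *With probability at least $1-e^{-n}$, we have $\|(A-P)w\|^2\lesssim nd$.*

**Proposition 6.** *If $v_1\ge v_0>0$ and $d$ exceeds a constant, then $\tau^2\gtrsim n/d$ with probability at least $1-e^{-n}$. The constants may depend on $v_0$.*

*Proof of Theorem 2.* Since $\tau=\|\Pi Aw\|/d$, Propositions 4 and 5 give $|\tau-T|\lesssim\sqrt N$. Hence $N+\tau^2\asymp N+T^2$, which is (a). Proposition 6 gives (b). $\blacksquare$

### 5.2 Extreme Networks

Every network satisfies $n/d\le\mathcal I(A)\lesssim n$. When $v_1$ is bounded away from zero, both ends of this range occur with the same degrees.

**Theorem 3.** *Let a graphical degree sequence satisfy Assumption 2 and $d\le n/(20K^2)$. There are simple graphs $A_-$ and $A_+$ with exactly these degrees such that*
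$$\mathcal I(A_-)\asymp\frac nd,\qquad \mathcal I(A_+)\asymp\frac nd+nv_1^2 .$$

The table lists the minimax rates under the conditions of both Corollary 2 and Theorem 3.

| Network with the given degrees | $d\lesssim n^{2/3}$ | $d\gtrsim n^{2/3}$ |
|---|---|---|
| Least informative | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| Typical | $\sqrt{d/n}$ | $\sqrt n/d$ |
| Most informative | $n^{-1/2}$ | $n^{-1/2}$ |

*Proof of Theorem 3.* If $d$ is bounded, every realization has $\mathcal I\asymp n$ and there is nothing to prove. Assume that $d$ exceeds a large constant. We build weighted networks and round them, using a linear programming step in the manner of Beck and Fiala (1981).

Let $g$ be a vertex of the polytope $\{g\in[-1,1]^n:g^T1=g^Tw=0\}$. At most two of its coordinates lie in $(-1,1)$, so $\|g\|^2\ge n-2$. For $\eta\in\{0,1/(2K^3)\}$, put
$$Q_{ij}=p\big(w_iw_j+\eta(g_iu_j+u_ig_j)\big)\quad(i\ne j),\qquad Q_{ii}=0.$$
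The entries of $Q$ lie in $[0,1]$. Up to an error $O(1)$ in each coordinate,
$$Q1=dw,\qquad Qw=d(1+v_1)w+d\eta v_1g. \tag{6}$$

Consider the polytope of symmetric matrices $B$ with zero diagonal, entries in $[0,1]$, $B1=Q1$ and $Bw=Qw$. A vertex has at most $2n$ fractional entries above the diagonal. Round these down to zero, and then delete $O(n)$ edges so that no degree exceeds its target. The total degree deficit is now $O(n)$ and even. The graph has at least $nd/2-O(n)\ge nd/4$ edges.

While a deficit remains, choose deficient nodes $i$ and $j$, allowing $i=j$ if that node lacks at least two edges. At most $4K^2d^2\le nd/5$ edges touch $i$, $j$ or one of their neighbors. Some edge $kl$ therefore touches none of them. Replace it by $ik$ and $jl$. The graph stays simple, and the total deficit falls by two.

After $O(n)$ steps we obtain a graph $A$ with the required degrees and $\|(A-Q)w\|_1\lesssim n$. Also $\|(A-Q)w\|_\infty\lesssim d$, so $\|(A-Q)w\|^2\lesssim nd$. By (6),
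$$\tau=\eta v_1\|g\|+O(\sqrt N).$$
The two values of $\eta$ give $A_-$ and $A_+$. $\blacksquare$

## 6 Conclusion

Under our assumptions, the linear-in-sums model improves on the rate $\sqrt{d/n}$ only to the extent that friends' total degree is not an affine function of own degree. The statistic $\tau$ measures this, and it can be computed before any outcomes are collected. Degree variation alone typically produces a small systematic departure from linearity, which matters only when $d\gg n^{2/3}$. Root-$n$ estimation for $1\ll d\ll n$ requires network structure beyond the degrees.

We have determined rates but not sharp constants. We have also assumed comparable degrees, a nonzero covariate mean and an exogenous network. Heavy-tailed degrees are a natural next case. Links between hubs saturate at lower densities, so the exponent $2/3$ may change.

## A Appendix

### A.1 Auxiliary Results

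We use the following standard fact. If $y$ has i.i.d. centered entries with variance $s^2$ and finite fourth moment, then for any fixed matrix $B$,
$$E\,y^TBy=s^2\operatorname{Tr}B,\qquad \operatorname{Var}(y^TBy)\lesssim\|B\|_F^2. \tag{7}$$
For a Bernoulli variable $b$ with mean $\pi$ and real $t$, we also use
$$\log Ee^{t(b-\pi)}\le\pi(e^t-1-t),\qquad |Ee^{\mathrm itb}|\le e^{-2\pi(1-\pi)\sin^2(t/2)}. \tag{8}$$

**Lemma 2.** *Let $Z$ be a sum of independent Bernoulli variables, with variance $s^2$. Then $\max_k\Pr(Z=k)\le C/s$. If $EZ$ is an integer, then $\Pr(Z=EZ)\ge c/(1+s)$. The constants are absolute.*

*Proof.* The first bound follows from Fourier inversion and (8). For the second, an integer mean of such a sum is a mode (Darroch, 1964). By Chebyshev's inequality, at most $4s+1$ integers carry at least $3/4$ of the mass. $\blacksquare$

**Lemma 3.** *Let $Z\in\mathbb R^n$ be random, let $\mathcal F$ be an event, and let $C_0,d\ge1$. Suppose that $\|Z\|_\infty\le C_0d$ on $\mathcal F$, and that*
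$$E[e^{y^TZ}1_{\mathcal F}]\le\exp(C_0n+C_0d\|y\|^2)\quad\text{for all }y\in[-1,1]^n.$$
*Then $\Pr(\mathcal F,\ \|Z\|^2>Cnd)\le e^{-n}$, where $C$ depends only on $C_0$.*

*Proof.* Put $\Lambda=2C_0d$. Multiply the hypothesis by $e^{-\Lambda\|y\|^2}$ and integrate over $[-1,1]^n$. The right side becomes at most $e^{Cn}d^{-n/2}$. On $\mathcal F$ we have $|Z_i|/(2\Lambda)\le1/4$, so completing the square gives
$$\int_{-1}^1e^{tZ_i-\Lambda t^2}\,dt\ge cd^{-1/2}e^{Z_i^2/(4\Lambda)}.$$
Thus $E[e^{\|Z\|^2/(4\Lambda)}1_{\mathcal F}]\le e^{Cn}$, and Markov's inequality finishes the proof. $\blacksquare$

The next lemma is a form of the inequality of Gurvits (2015). We include the argument for completeness. Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws.

**Lemma 4.** *Join disjoint sets $L$ and $R$ by independent edges with probabilities $P_{ij}\in(0,1)$. Let $Q\in[0,1]^{L\times R}$ have integer row and column sums $(k_i)_{i\in L\cup R}$. The probability that each node $i$ has degree $k_i$ is at least*
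$$\exp\Big(-\sum_{i\in L,\,j\in R}\mathrm{kl}(Q_{ij},P_{ij})\Big)\prod_{i\in L\cup R}\frac{c}{\sqrt{1+k_i}}.$$

*Proof.* Put $m_i=k_i$ for $i\in L$, and $m_j=|L|-k_j$ for $j\in R$. The probability is the coefficient of $s^m=\prod_is_i^{m_i}$ in
$$G(s)=\prod_{i\in L,\,j\in R}\big(P_{ij}s_i+(1-P_{ij})s_j\big).$$
For positive $s$, the weighted AM–GM inequality bounds each factor below by $e^{-\mathrm{kl}(Q_{ij},P_{ij})}s_i^{Q_{ij}}s_j^{1-Q_{ij}}$. So $\inf_{s>0}G(s)/s^m$ is at least the exponential in the statement.

Next let $a(t)=\sum_{l=0}^Da_lt^l$ have nonnegative coefficients and only real roots. We claim that, for $0\le k\le D$,
$$a_k\ge\frac{c}{\sqrt{1+\min(k,D-k)}}\,\inf_{t>0}\frac{a(t)}{t^k}. \tag{9}$$
If all coefficients on one side of $k$ vanish, the infimum equals $a_k$. Otherwise it is attained at some $t>0$, where the distribution $a_lt^l/a(t)$ has mean $k$. Because the roots are real, this is the law of a sum of at most $D$ independent Bernoulli variables. Its variance is at most $\min(k,D-k)$, so Lemma 2 gives (9).

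The polynomial $G$ is stable, meaning that it has no zero with all variables in the open upper half-plane. Differentiating a stable polynomial, or fixing one variable at a real value, gives a stable polynomial or zero (Wagner, 2011, Lemma 2.4). Hence the same is true of extracting the coefficient of $s_i^{m_i}$. A real stable polynomial in one variable has only real roots.

We may therefore apply (9) to one variable at a time, holding the remaining variables at arbitrary positive values. For the variable $s_i$, take $D$ to be the size of the opposite side. Then $\min(m_i,D-m_i)\le k_i$, which proves the lemma. $\blacksquare$

### A.2 Proofs for Sections 3 and 4

*Proof of Proposition 1.* Consider the convex function
$$\Phi(t)=\sum_{i<j}\log(1+pe^{t_i+t_j})-\sum_id_it_i. \tag{10}$$
With $x_i=e^{t_i}$, its $i$th partial derivative is $(P1)_i-d_i$. Minimize $\Phi$ over the box on which $\omega_i:=x_i/w_i\in[1/2,2]$ for all $i$. It suffices to show that the minimizer is interior.

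Let $\bar\omega=n^{-1}\sum_jw_j\omega_j$, a weighted average of the $\omega_j$. Our hypotheses give $(1-4K/n)/(1+4pK^2)>1/2$, and therefore
$$\tfrac12\omega_i\bar\omega<(P1)_i/d_i\le\omega_i\bar\omega .$$
Suppose $\omega_i=2$ at the minimizer. Then $(P1)_i\le d_i$, so $\bar\omega<1$. Some $j$ has $\omega_j\le\bar\omega$, and hence $(P1)_j<d_j$. Increasing $t_j$ would decrease $\Phi$, a contradiction.

Suppose instead that $\omega_i=1/2$. Then $(P1)_i\ge d_i$, so $\bar\omega\ge2$. This forces every $\omega_j$ to equal $2$, again a contradiction. $\blacksquare$

*Proof of Proposition 3.* Put $B=MWM$, which depends only on $A$ and $X$. By (1) and (2),
$$q(\rho-\Delta)=q_0+2q_1\Delta+q_2\Delta^2,\qquad q_0=\varepsilon^TB\varepsilon,\quad q_1=\varepsilon^TB\xi,\quad q_2=\xi^TB\xi.$$
We have $\|B\|_F^2\le N$. The matrix $B-W$ has rank at most $8$ and bounded spectral norm. Hence $\operatorname{Tr}B=O(1)$ and $\operatorname{Tr}(BF)=\operatorname{Tr}(WF)+O(1)$. Also $\operatorname{Tr}(WF)=\operatorname{Tr}(W^2S^{-1})\ge N/2$.

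Apply (7) conditionally on $X$, and use $E\|\xi-F\varepsilon\|^2\lesssim\tau^2+N\lesssim N$. This gives
$$Eq_0^2\lesssim N,\qquad E\big(q_1-\sigma_\varepsilon^2\operatorname{Tr}(WF)\big)^2\lesssim N.$$
By (7) again, $\|WHV\|^2$ and $\|F\varepsilon\|^2$ have means and variances $O(N)$. So for any fixed $c_1>0$, outside an event of probability $O(1/N)$,
$$q_1\ge\sigma_\varepsilon^2N/4,\qquad \|\xi\|^2\le CN,\qquad |q_0|\le c_1N.$$
Since $|q_2|\le K\|\xi\|^2$, we can choose $c_1$ so that these bounds imply $|q_0q_2|<q_1^2$. The selected root then exists and corresponds to
$$\Delta=-\frac{q_0}{q_1+\sqrt{q_1^2-q_0q_2}}.$$
Thus $|\tilde\rho-\rho|\lesssim|q_0|/N$, and the risk of $\tilde\rho$ is $O(1/N)$.

Let $y$ be the residual of $WX$ on $1,w,X$. Then
$$\|y\|^2=\|\Pi WV\|^2-\frac{(V^T\Pi WV)^2}{\|\Pi V\|^2}.$$
By (7), outside an event of probability $O(1/N)$,
$$\|\Pi WV\|^2\ge\sigma^2N/2,\qquad \|\Pi V\|^2\ge\sigma^2n/2,\qquad |V^T\Pi WV|\le\sigma^2N/4.$$
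Since $N\le n$, these bounds imply $\|y\|^2\ge3\sigma^2N/8$. Finally,
$$\tilde\delta-\delta=\frac{y^T\varepsilon}{\|y\|^2}+(\rho-\tilde\rho)\frac{y^T\xi}{\|y\|^2}.$$
Given $X$, the first term has second moment $\sigma_\varepsilon^2/\|y\|^2$. On the events above, the second is $O(|\tilde\rho-\rho|)$. The risk of $\tilde\delta$ is therefore $O(1/N)$. $\blacksquare$

*Proof of Corollary 1.* By Chernoff's bound, Assumption 2 and $d\asymp np_n$ hold with probability tending to one. Put $\bar W=A/(np_n)$, and let $h$ be a bounded function. Given $U_i$, the variables $A_{ij}h(U_j)$ for $j\ne i$ are i.i.d., with mean $p_n(T_fh)(U_i)$ and variance $O(p_n)$. Hence
$$E\|\bar Wh(U)-(T_fh)(U)\|^2=O(1/p_n).$$
Apply this with $h=1$ and $h=g_1$, and use $\|\bar W\|_2=O_P(1)$. Both $\|\bar W1-g_1(U)\|^2$ and $\|\bar W^21-g_2(U)\|^2$ are then $O_P(n/d)$.

If $g_1$ is constant, so is $g_2$. Linear dependence therefore always implies $g_2\in\operatorname{span}(1,g_1)$. Consequently $\tau^2=O_P(n/d)$, and Theorem 1 applies. $\blacksquare$

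### A.3 Proofs for Section 5

Let $\mathbb P$ be the law under which edges are independent with probabilities $P_{ij}$, and let $\mathbb E$ be its expectation. Let $\mathcal D$ be the event that the degrees equal $d_1,\dots,d_n$. The $\mathbb P$-probability of a graph depends only on its degrees, so $\mathbb P(\cdot\mid\mathcal D)$ is the uniform law. For $i\ne j$ we have $P_{ij}\asymp p$ and $1-P_{ij}\asymp1$.

The key step is to determine $\mathbb P(\mathcal D)$ up to a factor $e^{O(n)}$.

**Lemma 5.** *Under the assumptions of Theorem 2:*

*(i) Any law with independent edges, each of variance at least $cp$, gives $\mathcal D$ probability at most $e^{Cn}d^{-n/2}$.*

*(ii) $\mathbb P(\mathcal D)\ge e^{-Cn}d^{-n/2}$.*

*Proof.* (i) At step $i=1,\dots,n-1$, reveal the pairs $ij$ with $j>i$. This determines the degree of node $i$. By Lemma 2, its conditional probability of being correct is at most $C/\sqrt{p(n-i)}$. The product of these bounds is at most $e^{Cn}d^{-n/2}$ by Stirling's formula.

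(ii) *The case $d\le n^{1/4}$.* McKay (1985) shows that, if $\max_id_i=o((nd)^{1/4})$, the number of graphs with the given degrees is
$$\frac{(nd-1)!!}{\prod_id_i!}\exp\big(-\lambda-\lambda^2+o(1)\big),\qquad\lambda=\frac{\sum_id_i(d_i-1)}{2nd}.$$
The hypothesis holds here, and $\lambda=O(d)$.

Each of these graphs has probability $p^{nd/2}e^{-\Phi(\log x)}$, with $\Phi$ as in (10). By Assumption 4, $\log x$ is a critical point of the convex function $\Phi$, and hence a minimizer. Replacing $x$ by $w$ shows that each graph has probability at least
$$e^{-nd/2}\prod_i\big(d_i/\sqrt{nd}\big)^{d_i}.$$
Now use $(nd-1)!!\ge c(nd/e)^{nd/2}$ and $d_i!\le e\sqrt{d_i}(d_i/e)^{d_i}$. We obtain
$$\mathbb P(\mathcal D)\ge e^{-O(d^2)}\prod_i\big(e\sqrt{d_i}\big)^{-1}\ge e^{-Cn}d^{-n/2}.$$

*The case $d>n^{1/4}$.* Split the nodes into sets $L$ and $R$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Reveal the edges inside each set. Let $k_i$ be $d_i$ minus the number of revealed edges at $i$, and put $Z_i=k_i-\mathbb Ek_i$. Note that $\mathbb Ek_i$ is the sum of $P_{ij}$ over $j$ in the opposite set. Let $\mathcal E$ be the event
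$$\|Z\|_\infty\le d^{2/3},\qquad \|Z\|^2\le Cnd,\qquad \sum_{i\in L}k_i=\sum_{j\in R}k_j.$$

By Bernstein's inequality, the first condition fails with probability at most $2ne^{-cd^{1/3}}$. By (8), $\log\mathbb Ee^{y^TZ}\lesssim d\|y\|^2$ for $y\in[-1,1]^n$. So by Lemma 3, the probability that the first condition holds and the second fails is at most $e^{-n}$.

The third condition says that the number of edges inside $L$ minus the number inside $R$ equals $\frac12(\sum_Ld_i-\sum_Rd_j)$. This value is an integer, because the total degree is even. It is also the mean of the difference. Up to an integer shift, the difference is a sum of independent Bernoulli variables, so Lemma 2 gives the condition probability at least $c/n$. Altogether, $\mathbb P(\mathcal E)\gtrsim1/n$ for large $n$.

On $\mathcal E$, put $\bar Z=\sum_LZ_i=\sum_RZ_j$ and
$$Q_{ij}=P_{ij}+\frac{Z_i}{|R|}+\frac{Z_j}{|L|}-\frac{\bar Z}{|L||R|},\qquad i\in L,\ j\in R.$$
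This matrix has row and column sums $k_i$. Its entries lie in $(0,1)$, since $|Q_{ij}-P_{ij}|\lesssim d^{2/3}/n=o(p)$. Moreover,
$$\sum_{i,j}\mathrm{kl}(Q_{ij},P_{ij})\le\sum_{i,j}\frac{(Q_{ij}-P_{ij})^2}{P_{ij}(1-P_{ij})}\lesssim\frac{\|Z\|^2}{np}\lesssim n.$$
We have $k_i\le Kd$. By Lemma 4, the edges between $L$ and $R$ complete all degrees with conditional probability at least $e^{-Cn}d^{-n/2}$. This proves (ii). $\blacksquare$

*Proof of Proposition 5.* Put $Z=(A-P)w$ and fix $y\in[-1,1]^n$. Then
$$y^TZ=\sum_{i<j}t_{ij}(A_{ij}-P_{ij}),\qquad t_{ij}=y_iw_j+y_jw_i,\qquad |t_{ij}|\le2K.$$
By (8), $\log\mathbb Ee^{y^TZ}\lesssim\sum_{i<j}P_{ij}t_{ij}^2\lesssim d\|y\|^2$.

Let $\mathbb P_y$ be the law whose density with respect to $\mathbb P$ is proportional to $e^{y^TZ}$. Under $\mathbb P_y$ the edges are independent, with odds $px_ix_je^{t_{ij}}\asymp p$. Each therefore has variance at least $cp$. The two parts of Lemma 5 give
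$$\mathbb E[e^{y^TZ}\mid\mathcal D]=\mathbb E[e^{y^TZ}]\,\frac{\mathbb P_y(\mathcal D)}{\mathbb P(\mathcal D)}\le\exp(Cn+Cd\|y\|^2).$$
The factors $d^{-n/2}$ cancel, which is why no logarithm is lost. On $\mathcal D$ we have $\|Z\|_\infty\le K^2d$. Lemma 3, applied under the uniform law, completes the proof. $\blacksquare$

*Proof of Proposition 6.* By averaging over subsets, there is a set $R$ of $\lceil n/2\rceil$ nodes on which the empirical variance of $w$ is at least $v_0/2$. Hence
$$\sum_{j\in R}(s+tw_j)^2\gtrsim n(s^2+t^2)\quad\text{for all real }s,t. \tag{11}$$
Let $L$ be its complement. Reveal edges as in Lemma 5(i), with the nodes of $L$ first.

Fix $i\in L$ and $\ell\ge K$. Let $\chi(s,t)$ be the joint characteristic function of $(A1)_i$ and $(Aw)_i$ under $\mathbb P$, given the earlier steps. No pair joining $i$ to $R$ has yet been revealed. If $|s|\le\pi$ and $|t|\le1/\ell$, then $|s+tw_j|\le\pi+1$. In this range, (8) and (11) give
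$$|\chi(s,t)|\le e^{-cd(s^2+t^2)}.$$
The function $x\mapsto\int_{-1}^1(1-|t|)e^{\mathrm itx}dt$ is nonnegative and exceeds $1/2$ on $[-1,1]$. Fourier inversion therefore gives, for every real $a$,
$$\mathbb P\big((A1)_i=d_i,\ |(Aw)_i-a|\le\ell\ \big|\ \text{earlier steps}\big)\lesssim\ell\int_{-\pi}^{\pi}\int_{-1/\ell}^{1/\ell}|\chi(s,t)|\,dt\,ds\lesssim\frac\ell d. \tag{12}$$
Take $\ell=6\eta\sqrt d$, where $\eta>0$ is a small constant and $d$ is large enough that $\ell\ge K$. The bound (12) improves the factor for node $i$ in Lemma 5(i) by $O(\eta)$.

Suppose that $\mathcal D$ holds and $\tau\le\eta\sqrt{n/d}$. By Lemma 1,
$$\|Aw-d(r_1+r_2)w+dr_1r_21\|\le\eta\sqrt{nd}$$
for some $r_1,r_2\in[-K,K]$. Round $r_1+r_2$ and $r_1r_2$ to multiples of $1/n$. For large $n$, it follows that $Aw$ is within $2\eta\sqrt{nd}$ of one of $O(n^2)$ deterministic vectors. At most $n/9$ coordinates differ from that vector by more than $\ell$. So at least $n/4$ coordinates in $L$ are within $\ell$ of it.

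Take a union bound over the vector and over this set of coordinates. Using (12) at those coordinates and the bounds of Lemma 5(i) at the others, we obtain
$$\mathbb P\big(\mathcal D,\ \tau\le\eta\sqrt{n/d}\big)\le Cn^2\,2^n(C\eta)^{n/4}e^{Cn}d^{-n/2},$$
where $C$ does not depend on $\eta$. Divide by the lower bound in Lemma 5(ii). For $\eta$ small enough, the result is at most $e^{-n}$. $\blacksquare$
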